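# Play What Not to Play: The Limits of Learning from a Random Elimination Signal

Claude

*Autonomous unpublished manuscript*

## Abstract

An elimination signal tells a Reinforcement Learning (RL) agent that an action is not optimal. Zahavy et al. (2018) use it to stop playing flagged actions, and estimate a speed-up of about $A/A'$ when $A'$ of the $A$ actions remain. We show that an agent that keeps playing flagged actions can gain much more, and we determine how much. We study finite-horizon tabular MDPs with unique optimal actions and a known action gap $\Delta$, under a signal that misses each suboptimal action independently.

Take deterministic transitions, $S=A^m$ states and $A'=A^\alpha$, with the integer $m$, the exponent $\alpha\in(0,1)$ and a sufficiently long horizon held fixed. As the error probability $\delta$ tends to zero, the minimax number of episodes needed to find the optimal policy, in units of $\ln(1/\delta)/\Delta^2$, has order $SA$ without the signal, $SA'$ with perfect elimination, and $(SA)^\alpha$ with the best use of the signal. The result extends to stochastic transitions when the agent can reset to the states that are entered at random. For deterministic transitions and small $\Delta$, we also prove gains at fixed $\delta$.

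## 1 Introduction

The cost of tabular RL grows with the number of state-action pairs, so side information about useless actions is valuable. Zahavy et al. (2018) model this information as an *elimination signal*. After acting, the agent may be told that its action was invalid, meaning that no optimal policy takes it in that state. Their agent learns to predict the signal and runs Q-learning on the remaining actions. They prove that with a noise-free signal each invalid action is played only finitely often, and they estimate the resulting speed-up as the ratio of all actions to valid ones. Their experimental benchmark is an agent whose irrelevant actions are removed in advance.

We ask how far this can be improved. Perfect elimination turns out not to be the limit, because an invalid action carries information about the states it leads to. Suppose that the most rewarding way to reach a state $w$ in a deterministic MDP uses an invalid action. Then $w$ is not on an optimal trajectory. If it were, we could reach it by that route and continue optimally, and the invalid action would be optimal. The agent can therefore discard $w$ together with all of its *valid* actions. To draw this conclusion, it has to measure the reward of a route that it will never want to use.

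Some assumption on the signal is needed, since flagging only dead ends reveals nothing about other states. We let the MDP be worst-case and the signal be incomplete at random: each suboptimal action escapes it independently with probability $q$. Only the cost is averaged over the signal. The agent must be correct for every signal that spares the optimal actions. Assuming unique optimal actions and a known gap, we prove three things.

1. **Elimination stays linear in $S$.** When $S$ is polynomial in $A'$ and the horizon is long enough, an agent that plays invalid actions a bounded number of times pays order $SA'$ at high confidence (Proposition 1).
2. **The best rate can be sublinear in $S$.** We define an effective number of states $L$. For $A'\ge2$, the minimax rate as $\delta\to0$ is $A'L$, up to a factor polynomial in the horizon (Propositions 2 and 3). In the regime of the abstract, the speed-up is $(A/A')^{m+1}$, and no agent does better.
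3. **There are gains at fixed confidence.** For deterministic transitions and small $\Delta$, the speed-up $A/A'$ can be squared, up to horizon and logarithmic factors. If only final rewards are random, the rate $A'L$ is attained up to logarithms (Proposition 4).

## 2 Related Work

**Action elimination:** Even-Dar et al. (2006) eliminate actions using confidence intervals on values. Zahavy et al. (2018) introduce the external signal studied here. Baram et al. (2021) remove actions with redundant effects, and Reboul et al. (2026) give a minimax-optimal method for learning an action mask along with the policy in linear MDPs. These works aim to find the reduced action set and learn within it. Our first lower bound holds even when that set is given for free. We know of no earlier result in which an elimination signal lowers the exponent of $S$ in the minimax sample complexity.

**Policy identification:** The closest bounds are those of Tirinzoni et al. (2022) for deterministic MDPs without a signal. They show that every reachable pair must be sampled on the order of $\ln(1/\delta)$ times, with a coefficient determined by a version of the return gap of Dann et al. (2021), and they nearly match this bound. Applied after perfect elimination, their result charges for every valid pair that remains reachable. Our method avoids most of these charges. Their algorithm may also play eliminated actions, but it does so to reach under-sampled pairs.

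**Learning from suboptimal actions:** It is well known that bad actions can be informative in structured problems (Graves and Lai, 1997; Lattimore and Szepesvári, 2017). Inverse RL uses the fact that statements about optimality constrain the rewards (Ng and Russell, 2000). We borrow the scheme of guessing at low confidence and verifying at high confidence from Karnin (2016).

**Graph search:** Our rule for discarding states is a relative of stall-on-demand in route planning (Schultes and Sanders, 2007), which stops a restricted search at a node once an excluded edge gives a shorter path to it. Our contribution is the worst-case rate under a random signal, the treatment of noise and stochastic transitions, and the matching lower bounds.

## 3 Action Elimination with a Random Signal

We consider MDPs with at most $S$ states, arranged in layers $1,\dots,H$, and $A\ge2$ actions per state. The layer of $s$ is $h(s)$. Every action leads to the next layer or to a terminal state $\bot$ of value zero.

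We measure the randomness of the transitions by a known set of at most $K\le S$ states, called *anchors*, which includes the first layer. Each pair $(s,a)$ is of one of two kinds:

- An *internal* pair always leads to the same non-anchor state.
- A *closing* pair leads, possibly at random, to an anchor or to $\bot$.

Every layered MDP has this form: take as anchors the initial states and all outcomes of random transitions. The case $K=1$ is a deterministic MDP with one initial state. We assume that every state is reachable from an anchor.

A *route* is an anchor followed by a possibly empty sequence of actions, all internal except perhaps the last. It is *closed* if it ends with a closing pair, and *open* otherwise. We write $R(P)$ for the mean total reward of a route $P$, and $Pa$ for its extension by action $a$.

In one *trial*, the agent resets to an anchor and acts until it stops or plays a closing pair. For $K=1$, a trial is an ordinary episode. After each action the agent sees the reward, the next state and the elimination signal. Transitions and rewards are unknown, and different plays are independent.

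Throughout, we make the following assumptions:

- The total reward of each route is 1-sub-Gaussian, and $|V^*|\le1$.
- Each state has one optimal action. Every other action has gap $V^*(s)-Q^*(s,a)\ge\Delta$, where $0<\Delta\le1/(H+1)$ is known.

We call an MDP *quiet* if its internal pairs have deterministic rewards. A fixed step penalty with a random final reward is an example.

**Definition 1.** A *sound signal* is a fixed set of suboptimal pairs, called invalid. All other pairs are valid, and a route is valid if all of its pairs are.

**Definition 2.** An agent is *$\delta$-correct* if, for every such MDP and every sound signal, it stops almost surely and, with probability at least $1-\delta$, returns a policy that is optimal from every anchor.

**Definition 3.** In a *$q$-signal*, with $0<q\le1$, each suboptimal pair is valid independently with probability $q$. The mean number of valid actions per state is $A'=1+q(A-1)$. The *cost* of an agent on an MDP is its expected number of trials under a $q$-signal.

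We take $\delta\le1/4$ and write $\Lambda=\ln\frac1{2.4\delta}$.

### 3.1 The effective number of states

A route with $j$ suboptimal actions is valid with probability $q^j$. Few routes have small $j$, so in any large family of routes most are unlikely to be valid. The next definition makes this precise.

**Definition 4.** A *word* is an index in $\{1,\dots,K\}$ together with a string of length less than $H$ over $\{0,\dots,A-1\}$. Its weight is $q^j$, where $j$ is its number of nonzero letters. The *effective number of states* $L$ is the largest total weight of a set of at most $S$ words.

Clearly $K\le L\le S$. Appendix A proves the following.

**Lemma 1.**

(a) Choose at most $S$ distinct open routes independently of the $q$-signal. The expected number of valid routes $Pa$, with $P$ in this family, is at most $A'L$.

(b) If $S=KA^m$ for an integer $1\le m<H$, then $K(A')^m\le L\le K(A')^m\,(1+H^m/A')$.

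(c) If $qAH\ge1$, then $L\le S^\beta(2KH)^{1-\beta}$, where $\beta=\ln(qAH)/\ln(AH)$.

### 3.2 The limit of elimination

The two lower bounds below hold even if the transitions and the whole signal are revealed in advance. Both are proved in Appendix B.

**Proposition 1.** Let $A'\ge3$, $b=\lfloor A'\rfloor-1$ and $D=1+\lceil\log_b(S/K)\rceil$, and assume $H\ge D$. Suppose that a $\delta$-correct agent plays invalid pairs at most $B$ times in expectation, for every MDP and sound signal. Then on some MDP its cost is at least
$$\frac{S(A'-1)}{6^D(D+1)^2}\left(\frac{\Lambda}{\Delta^2}-DB\right).$$
For $B=0$, the same holds within the class of quiet MDPs.

We refer to the case $B=0$, with the signal revealed, as *perfect elimination*. For a noise-free signal, Proposition 1 of Zahavy et al. (2018) bounds $B$ independently of $\Delta$ and $\delta$. When $D$ is bounded, that guarantee itself forces the rate $SA'$ as $\delta\to0$, whichever learning algorithm is combined with their rule.

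### 3.3 The limit of the signal

**Proposition 2.** Let $m=\lceil\log_A(S/K)\rceil$. There is a quiet MDP on which every agent that is $\delta$-correct on quiet MDPs has cost at least
$$\frac{2(A'-1)L}{\min\{m+2,\,H+1\}^2}\cdot\frac{\Lambda}{\Delta^2}.$$

This also shows why we do not use a worst-case signal. Apply the construction with $q=1$ and an integer number $A'\ge2$ of actions. Then add $A-A'$ invalid actions to each state, leading to $\bot$ with reward $-\Delta$. They reveal nothing, and $L=S$ whenever $K(A')^{H-1}\ge S$. For a fixed horizon, the rate is then $SA'$ again.

## 4 Method

The agent selects one nearly best route to each state, *ignoring the signal* while it does so. It then spends its high-confidence samples only on valid extensions of these routes and on the routes they are compared with. Lemma 1(a) shows that there are few of them.

With several anchors, routes from different starting points must be compared. We give each anchor an offset $c(i)\in[-2,2]$, which is a guess of $V^*(i)$, and set $c(\bot)=0$. The *score* of a route $P$ from anchor $i$ is
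$$Z(P)=\begin{cases}R(P)-c(i),&P\text{ open},\\ R(P)+\mathbb E_Pc-c(i),&P\text{ closed},\end{cases}$$
where $\mathbb E_P$ averages over the outcome of the closing pair. One trial gives an unbiased 3-sub-Gaussian sample of $Z(P)$. Hence $\lceil18\xi^{-2}\ln(2/\eta)\rceil$ trials give an estimate $\hat Z(P)$ with accuracy $\xi$ and failure probability $\eta$.

---

**Algorithm 1: State elimination**

Set $\varepsilon=\Delta/(20H)$. Play every pair once, in a fixed search order. This takes at most $SA$ trials and reveals the internal transitions and the signal. For rounds $k=1,2,\dots$, do the following with fresh samples.

1. **Guess a policy.** Process the states from the last layer to the first. For a state $s$, fix an open route $p(s)$ to it. For each action $a$, let $P_a$ be the closed route that follows $p(s)$, takes $a$, and continues with $\pi$. Estimate $R(P_a)+\mathbb E_{P_a}c$ to accuracy $\varepsilon/H$. Let $\pi(s)$ be the action with the largest estimate. If $s$ is an anchor, let $c(s)$ be that estimate, clipped to $[-2,2]$.

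2. **Guess the best routes.** Let $\rho(i)$ be the empty route for each anchor $i$. Process the other states $w$ from the first layer to the last. Estimate to accuracy $\varepsilon$ the score of each route $\rho(s)a$ that ends at $w$, valid or not. Let $\rho(w)$ be the one with the largest estimate.

3. **Verify.** A *candidate* is a valid route of the form $\rho(s)a$. Let $T_i$ be the closed route that follows $\pi$ from anchor $i$. Using new estimates of accuracy $\varepsilon$, test that
   - (T1) $\hat Z(P)\le\hat Z(\rho(w))+4\varepsilon$ for every open candidate $P$, where $w$ is its endpoint;
   - (T2) $\hat Z(P)\le3\varepsilon$ for every closed candidate $P$;
   - (T3) $\hat Z(T_i)\ge-3\varepsilon$ for every anchor $i$.

   If all tests pass, return $\pi$.

Each estimate has failure probability $1/(8SA)$ in Steps 1 and 2, and $\delta2^{-k}/(3SA)$ in Step 3. Ties are broken by a fixed order.

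---

Test (T1) is where invalid actions are put to use. If $\rho(w)$ is invalid, the agent measures that one route, and no action at $w$ becomes a candidate. Appendix C uses a maximum principle to show that the tests certify $\pi$ even when the offsets were guessed wrongly.

**Proposition 3.** Algorithm 1 is $\delta$-correct. On every MDP its cost is
$$O\!\left(\frac{H^2A'L\ln(1/\delta)}{\Delta^2}+\frac{H^4SA\ln(SA)}{\Delta^2}\right).$$

The second term does not depend on $\delta$, but it dominates unless $\delta$ is very small. For deterministic transitions, we can obtain gains without it (see Appendix D).

**Proposition 4.** Let $K=1$.

(a) There is an agent that is $\delta$-correct on quiet MDPs and has cost $SA+O\big(A'L\ln(SA/\delta)/\Delta^2\big)$ on each of them.

(b) There is a $\delta$-correct agent, which takes $q$ as input, whose cost on every MDP is
$$SA+O\!\left(H(H+\ln A)\,A'(1+qS)\,\frac{\ln(SA/\delta)}{\Delta^2}\right).$$

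## 5 Resulting Rates

**High confidence:** The propositions determine the minimax rates in the following regime.

**Corollary 1.** Fix an integer $m\ge1$, a number $\alpha\in(0,1)$ and a horizon $H\ge m/\alpha+2$. Let $S=KA^m$ and $A'=A^\alpha$, with $A$ sufficiently large. As $\delta\to0$, the minimax cost divided by $\ln(1/\delta)/\Delta^2$ has the following order, with constants depending only on $m$, $\alpha$ and $H$.

| Agent | Rate | Speed-up |
|---|---|---|
| No signal | $SA$ | $1$ |
| Perfect elimination | $SA'$ | $A/A'$ |
| Best use of the signal | $K(SA/K)^\alpha$ | $(A/A')^{m+1}$ |

*Proof.* The last row follows from Propositions 2 and 3 and Lemma 1(b). The first row is the same argument with $q=1$. For the middle row, $D\le m/\alpha+2$ when $A$ is large, so Proposition 1 gives the lower bound. For the upper bound, run Step 1 of Algorithm 1 on valid routes only, with failure probability $\delta/(SA)$ per estimate. This makes at most $SA'$ estimates in expectation, and it is correct by the first part of Appendix C. ∎

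For example, take $K=1$, $S=A^3$ and $A'=\sqrt A$. Elimination lowers the rate from $A^4$ to $A^{3.5}$. The best rate is $A^2$, which is smaller than the number of states.

**Stochastic transitions:** Since $L\ge K$, the advantage over elimination disappears, for a fixed horizon, when a constant fraction of the states are anchors. In that case $A/A'$ is the right order of the speed-up.

**Fixed confidence:** Let $K=1$ and $A'\ge2$, and let $\Delta$ be small enough that the additive term $SA$ does not dominate. On quiet MDPs, Proposition 4(a) matches Proposition 2 up to logarithmic factors for every $\delta\le1/4$.

For general rewards, $A'(1+qS)\le A'+SA\,(A'/A)^2$. So for $S\ge A/A'$, Proposition 4(b) squares the speed-up of elimination, up to horizon and logarithmic factors. If $S\le\binom H2(A-1)$, there are at least $S$ words with one nonzero letter, so $L\ge1+q(S-1)\ge(1+qS)/2$. In this large-action regime, Proposition 4(b) is optimal up to $H^2$ and logarithms.

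## 6 Summary

We determined how much a randomly incomplete elimination signal can speed up policy identification at high confidence, up to horizon factors. Discarding invalid actions saves one factor of $A/A'$. Playing them can save a further factor for each power of $A$ in $S/K$, and nothing more is possible in the worst case.

The gain requires flagged actions that lead somewhere. It is therefore relevant to signals such as a teacher's objections to real moves, and not to a parser that rejects only commands with no effect. We leave open the minimax rate at fixed $\delta$ when $S$ is much larger than $H^2A$ and intermediate rewards are noisy, as well as the case of an unknown gap.

## Appendix A: Proof of Lemma 1

(a) Rename the actions so that $0$ is optimal in every state. Distinct open routes become distinct words. The pairs on a route are distinct, so a route is valid with probability equal to its weight. The signal at its endpoint is independent of this event and leaves $A'$ valid actions in expectation. Summing over the family gives at most $A'L$.

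(b) There are $KA^m=S$ words of length $m$, and their total weight is $K(A')^m$. This gives the lower bound.

The number of words with $j$ nonzero letters is $K\binom H{j+1}(A-1)^j$. Those with $j<m$ therefore have total weight at most
$$KH^m\sum_{j<m}(A'-1)^j\le KH^m(A')^{m-1}.$$
Any $S$ other words weigh at most $Sq^m=K(qA)^m\le K(A')^m$.

(c) We have $q=(AH)^{-(1-\beta)}$. By Hölder's inequality, any $S$ words weigh at most $S^\beta W^{1-\beta}$, where $W$ is the sum of $(AH)^{-j}$ over all words. Finally, $W\le K\sum_{h<H}(1+1/H)^h\le2KH$. ∎

## Appendix B: Proofs of Propositions 1 and 2

We use the following consequence of Lemma 1 of Kaufmann et al. (2016), with state-action pairs as arms. Let $M$ and $M'$ have the same deterministic transitions and the same signal, sound for both. Suppose that corresponding reward distributions are mutually absolutely continuous, and that no policy is optimal from every anchor in both MDPs. Then an agent that is $\delta$-correct on both satisfies
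$$\sum_e\mathbb E_M[N_e]\;\mathrm{KL}(M_e,M'_e)\ge\Lambda,\tag{1}$$
where $N_e$ counts the plays of pair $e$ and $M_e$ is its reward distribution. Shifting a Gaussian of variance $v$ by $\mu$ gives divergence $\mu^2/(2v)$.

In both constructions, the states form a forest whose $K$ roots are the anchors, and all closing pairs lead to $\bot$. In the base MDP $M$, action $0$ has mean reward $0$ and every other action has mean reward $-\Delta$. Thus $V^*=0$, and action $0$ is the unique optimal action. We apply (1) to each fixed signal and then average.

**Proof of Proposition 1.** Grow a forest with $S$ nodes from the $K$ roots in breadth-first order, giving each node $b\ge2$ children until the nodes run out. It has at most $D$ layers. At most one non-leaf has fewer than two children, so there are at least $S/2$ leaves.

Let $k=\lfloor1/q\rfloor$. Join each node to each of its children by a *link* of $k$ nonzero actions. This is possible because $bk\le(A'-1)/q=A-1$. All other actions are closing. Rewards are Gaussian, with variance $1/(2D)$ on internal pairs and $1/2$ on closing pairs.

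A link contains exactly one valid action with probability $kq(1-q)^{k-1}\ge1/(2\mathrm e)>1/6$. Call a pair $e$ *exposed* if it is a valid nonzero action at a leaf, and every link on the path to that leaf contains exactly one valid action. The expected number of exposed pairs is at least
$$\tfrac S2\,6^{-(D-1)}(A'-1)\ge S(A'-1)6^{-D}.\tag{2}$$

Fix the signal and an exposed pair $e$ in layer $h$. Form $M'$ by raising the mean of $e$ by $(h+1)\Delta$ and lowering the mean of every invalid pair by $\Delta$.

In $M'$, the state in layer $l$ on the path to $e$ has value $l\Delta\le1$. This value is attained by the valid action of the next link, or by $e$ at the leaf. The other actions of that link are worse by $\Delta$, and all remaining actions have $Q^*\le0$. Off the path, the value is still $0$ and action $0$ is best by at least $\Delta$. So $M'$ satisfies our assumptions and the signal is sound for it. Its optimal action at the root above $e$ differs from that of $M$. By (1),
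$$(D+1)^2\Delta^2\,\mathbb E_M[N_e]+D\Delta^2B\ge\Lambda.$$
A trial plays at most one closing pair. Summing over exposed pairs and using (2) proves the bound.

If $B=0$, make the internal rewards deterministic. The agent never plays an invalid pair, so these pairs can be left out of the set of arms in (1). The rest of the proof is unchanged. ∎

**Proof of Proposition 2.** Order the words by their number of nonzero letters, and then by length. Take the first $S$ words as states, or all words if there are fewer. This set has weight $L$, contains the $K$ empty words, and is closed under taking prefixes.

Each chosen word has at most $m$ nonzero letters. This is trivial if $m\ge H$. Otherwise the $KA^m\ge S$ words of length $m$ already have that property.

Action $a$ at word $w$ leads to $wa$ if that word is a state, and is closing otherwise. Internal rewards are deterministic, and closing rewards are Gaussian with variance $1$.

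Fix the signal. Let $T$ be a valid closed route with $j\ge1$ nonzero actions, and let $e$ be its last pair. Then $j+1\le J:=\min\{m+2,H+1\}$. Form $M'$ by raising the mean of $e$ by $(j+1)\Delta$.

From any state of $T$, following $T$ now earns between $\Delta$ and $1$, while every other action has $Q^*\le0$. Values at all other states are unchanged. Hence $M'$ satisfies our assumptions, the signal is sound for it, and the optimal route from the root of $T$ has changed. By (1),
$$\mathbb E_M[N_e]\ge\frac{2\Lambda}{J^2\Delta^2}.$$

It remains to count the routes $T$. The valid routes form a forest with $K$ roots. Its leaves are exactly the valid closed routes, because action $0$ is always valid. The number of leaves is therefore $K$ plus the sum, over valid open routes, of the number of valid nonzero actions at their endpoints. Exactly $K$ leaves use only action $0$, so the expected number of other leaves is $(A'-1)L$. Their last pairs are distinct, and a trial plays at most one of them. Summing proves the bound. ∎

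## Appendix C: Proof of Proposition 3

Fix a round. Put $x=V^*-c$ on anchors and $x(\bot)=0$. Let $g(P)$ be the sum of the gaps along $P$, so that $g(P)=0$ or $g(P)\ge\Delta$. A route with $g(P)=0$ is valid. For a route from anchor $i$, telescoping the gaps gives
$$Z(P)+V^*(w)=x(i)-g(P)\quad\text{if $P$ is open and ends at $w$},\tag{3}$$
$$Z(P)+\mathbb E_Px=x(i)-g(P)\quad\text{if $P$ is closed}.\tag{4}$$

**If all estimates are accurate, the tests pass.** We show by backward induction that $\pi$ takes the optimal action in layer $h$, and that $|x|\le(H-h+1)\varepsilon/H$ at the anchors of that layer. Given this for later layers, the estimate for $P_a$ is within $(H-h+1)\varepsilon/H\le\varepsilon$ of $R(p(s))+Q^*(s,a)$. Since $2\varepsilon<\Delta$, the optimal action is selected. At an anchor, $p(s)$ is empty and the clipping is inactive, which gives the bound on $x$.

Thus $|x|\le\varepsilon$. By (4), every closed route has $Z\le2\varepsilon$, and $Z(T_i)\ge-2\varepsilon$. So (T2) and (T3) pass. Step 2 ensures $Z(P)\le Z(\rho(w))+2\varepsilon$ for every open candidate ending at $w$, so (T1) passes too.

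**If Step 3 is accurate and the tests pass, $\pi$ is optimal.** Here we assume nothing about the accuracy of Steps 1 and 2. The tests imply
$$Z(P)\le Z(\rho(w))+6\varepsilon,\qquad Z(P)\le4\varepsilon,\qquad Z(T_i)\ge-4\varepsilon\tag{5}$$
for open candidates, closed candidates and anchors, respectively. By (4) and (5), $x(i)\ge-4\varepsilon+\mathbb E_{T_i}x$. Backward induction gives
$$x\ge-4H\varepsilon.\tag{6}$$

For an upper bound on $x$, define $y(s)=Z(\rho(s))+V^*(s)$ at every state. At anchors, $y=x$. Choose a state $w$ that maximizes $y(w)+7\varepsilon h(w)$. Then
$$y(w)\ge x(j)-7H\varepsilon\quad\text{for every anchor }j.\tag{7}$$

Let $i$ be the anchor where $\rho(w)$ starts. By (3) and (7), $g(\rho(w))=x(i)-y(w)\le7H\varepsilon<\Delta$. Hence $g(\rho(w))=0$ and $y(w)=x(i)$. Let $a$ be the optimal action at $w$. The route $P=\rho(w)a$ has total gap zero, so it is a candidate.

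Suppose that $P$ is open and ends at $w'$. By (5) and (3),
$$y(w')\ge Z(P)+V^*(w')-6\varepsilon=y(w)-6\varepsilon.$$
Since $h(w')=h(w)+1$, this contradicts the choice of $w$.

So $P$ is closed, and (4) and (5) give $\mathbb E_Px\ge y(w)-4\varepsilon$. Some outcome of $P$ therefore has $x\ge y(w)-4\varepsilon$. By the choice of $w$, every anchor in the next layer has $x\le y(w)-7\varepsilon$. The outcome must be $\bot$, which gives $y(w)\le4\varepsilon$. By (7), $x\le(7H+4)\varepsilon$ at all anchors.

Combining this bound with (4), (5) and (6), for every anchor $j$,
$$g(T_j)=x(j)-Z(T_j)-\mathbb E_{T_j}x\le(11H+8)\varepsilon<\Delta.$$
Thus $g(T_j)=0$. Started at any anchor, $\pi$ takes only optimal actions.

**Error probability and cost.** Let $C$ be the number of candidates. Step 3 makes at most $2C+K\le3SA$ estimates, so in round $k$ it is inaccurate with probability at most $\delta2^{-k}$. The total error probability is at most $\delta$.

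Steps 1 and 2 make at most $2SA$ estimates, which are all accurate with probability at least $3/4$. Given the signal, the rounds are independent and each passes with probability at least $1/2$. So for every signal, round $k$ is reached with probability at most $2^{1-k}$.

The routes $\rho(s)$ are distinct and are chosen independently of the signal. Lemma 1(a) gives $\mathbb EC\le A'L$, and $K\le L$. The total cost is therefore at most
$$SA+\sum_{k\ge1}2^{1-k}\,O\!\left(\frac{H^4SA\ln(SA)}{\Delta^2}+\frac{H^2A'L\,\big(k+\ln(SA/\delta)\big)}{\Delta^2}\right).$$
Since $A'L\le SA$, this is the stated bound. ∎

## Appendix D: Proof of Proposition 4

Both agents first play every pair once, which takes at most $SA$ trials. They then make at most $SA$ estimates of route rewards, each with accuracy $\Delta/3$ and failure probability $\delta/(SA)$. Each estimate costs $O(\ln(SA/\delta)/\Delta^2)$ trials, and all are accurate with probability at least $1-\delta$.

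Let $T^*$ be the optimal closed route. Telescoping the gaps gives the following fact.

(∗) Each open prefix of $T^*$ earns at least $\Delta$ more than any other route to the same state, and $T^*$ earns at least $\Delta$ more than any other closed route.

**(a)** The internal rewards are now known exactly. Compute a route $\rho(w)$ of largest reward to each state $w$, ignoring the signal. Estimate every valid closed route $\rho(s)a$, and return the best. By (∗), $T^*$ is among these routes and wins when the estimates are accurate. By Lemma 1(a), the expected number of estimates is at most $A'L$.

**(b)** Let $N=\lceil HA'\rceil$. The agent keeps a set $F_h$ of states in layer $h$, with a valid route $\rho(s)$ to each. Initially, $F_1$ contains the initial state with the empty route. A route is estimated the first time it is needed, and the estimate is stored. Routes are compared by their estimates, with ties broken by a fixed order.

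For each state $w$ in layer $h+1$, let $E(w)$ be the set of routes $\rho(s)a$ with $s\in F_h$ that end at $w$, valid or not. For each valid $P\in E(w)$, draw rivals uniformly from $E(w)$, with replacement, until one beats $P$ or $N$ draws have been made. If some valid route is unbeaten, put $w$ in $F_{h+1}$ and let $\rho(w)$ be the best such route. Also estimate all valid closed routes $\rho(s)a$ with $s\in F_h$. At the end, return the best closed route found.

*Correctness.* Suppose that the estimates are accurate and that a prefix of $T^*$ is retained. Its next prefix, if open, is valid and beats every rival by (∗), so it is retained too. By induction, $T^*$ is estimated, and by (∗) it is returned.

*Cost.* Condition on the history before layer $h$. For the analysis, generate the estimates of all routes $\rho(s)a$ with $s\in F_h$ in advance. These estimates and the draws are independent of the signal in layer $h$.

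If $|E(w)|=n\ge1$, the route of rank $r$ is unbeaten after $t$ draws with probability $(1-(r-1)/n)^t$. Comparison with an integral gives
$$\sum_{r=1}^n\Big(1-\frac{r-1}n\Big)^t\le1+\frac n{t+1}.\tag{8}$$

The sets $E(w)$ together contain at most $A|F_h|$ routes. At most $|F_h|$ of these end with an optimal action, and each of the others is valid with probability $q$. Write $f_h=\mathbb E|F_h|$, and let $S_h$ be the size of layer $h$. By (8) with $t=N$, and since $qA\le A'$,
$$f_{h+1}\le f_h+qS_{h+1}+\frac{qAf_h}{N+1}\le\Big(1+\frac1H\Big)f_h+qS_{h+1}.$$
Hence $f_h\le\mathrm e\,(1+qS)$ for all $h$.

Summing (8) over $0\le t<N$ shows that the expected number of draws in layer $h$ is at most
$$Nf_h+qNS_{h+1}+A'f_h(1+\ln N).$$
The valid routes themselves need $A'f_h$ further estimates in expectation. Summing over the layers gives $O\big(H(H+\ln A)A'(1+qS)\big)$ estimates, which proves the bound. ∎
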